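# Pooling Chaos: A latent-dimension law for simulation-based inference with noisy tent-like maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaotic simulators are usually calibrated by compressing a long trajectory into a few time averages, either chosen by hand or learned by a contrastive encoder. In regular statistical models, such compression typically costs only a constant factor in accuracy. We show that a different law holds for a standard class of chaotic simulators: transversal one-parameter families of piecewise expanding unimodal maps with slope above $\sqrt2$, observed for $T$ steps in Gaussian noise. Given any summary made of $n$ sums of local features, with polylogarithmic window length and bit precision, no method can locate the parameter more accurately than $(nT)^{-1/2}$, up to logarithmic factors. Conversely, at every noise level, lagged moments attain error $n^{-1/2+o(1)}T^{-1/2}$, up to logarithmic factors, whenever $\log^7T\le n\le T^{o(1)}$. In this range, widening the summary is worth as much as lengthening the trajectory, although there is only one parameter. It follows that every such summary of subpolynomial width gives a posterior that is asymptotically singular to the true one. For tent maps with slopes in $(3/2,2)$ and sufficiently weak noise, bounded Kullback–Leibler error requires width $T^{1-\varepsilon}$.

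**Keywords:** simulation-based inference, contrastive representations, summary statistics, chaotic dynamics, information-theoretic lower bounds

## 1 Introduction

Parameter estimation for chaotic simulators is a basic task in climate science and ecology. Because trajectories cannot be matched point by point, simulation-based inference (SBI) compares long-run averages instead (Wood, 2010; Cleary et al., 2021). Learned summaries often have the same form: a convolutional network computes local features and pools them over time.

Embed and Emulate (E&E) of Jiang, Lu and Willett (2024) learns a summary together with an emulator for it, and is demonstrated on the chaotic Lorenz 96 system. Its theory shows that the contrastive optimum is the true posterior, provided that the encoder class contains a sufficient statistic of the chosen dimension. The authors leave open the case in which no low-dimensional sufficient statistic is available. This raises a question about the whole approach: how much of the information in a chaotic trajectory can $n$ pooled features retain?

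This paper answers the question for tent-like maps. The best attainable error is essentially $(nT)^{-1/2}$, and it continues to improve until $n$ is at least a power of $T$. The reason is that a small change of the parameter creates new, rare orbit patterns. Which patterns matter depends on the unknown parameter, so an encoder fixed in advance must watch for all of them at once.

### 1.1 Contributions

All results concern the simulators of Section 2.

1. We prove a limit of order $(nT)^{-1/2}$, up to logarithms, for pooled summaries with polylogarithmic window and precision (Theorem 1). The features, and everything applied after pooling, are arbitrary.
2. We give an explicit summary that attains this limit up to logarithms and a factor $n^{o(1)}$, at every noise level, for $\log^7T\le n\le T^{o(1)}$ (Theorem 2). For tent maps with weak noise, the limit is attained within a factor $T^\varepsilon$ all the way to $n=T$ (Theorem 3).
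3. We deduce that a pooled E&E model needs polynomial size to avoid a posterior error of order $\log T$ in Kullback–Leibler (KL) divergence, however it is trained (Corollary 5).

### 1.2 Related work

**Summary statistics.** Li and Fearnhead (2018) analyze summary-based inference in the regular regime. Wehenkel et al. (2026) show that sufficiency of mean pooling transfers across sample sizes, under hypotheses that exclude models with moving support. Recent work on deep sets bounds the loss of Fisher information by a score approximation error (arXiv:2612.21119). Bansal et al. (2026) determine the information rate that summaries need in regular i.i.d. models. Wagstaff et al. (2019) prove worst-case width bounds for representing set functions exactly by sum pooling. Stuart and Wolf (2026) study a different bottleneck, the rank of a contrastive critic. To our knowledge, no earlier result determines how accuracy depends on the number of pooled features for a chaotic simulator.

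**Inference for chaotic systems.** McGoff et al. (2015) prove consistency of maximum likelihood for some noisily observed deterministic systems. Hung (1995) argued that close passages to a turning point allow unusually fast parameter estimation, and our constructions use this idea. The transversality condition below comes from the theory of linear response (Baladi and Smania, 2008). Schnellmann (2011) uses the resulting nesting of symbolic dynamics. De Lima and Smania (2018) express the response of a fixed observable as a sum along the orbit of the turning point.

**Entropy increments.** Bounding total variation by an increment of entropy is a tool from the theory of random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). We apply it with the simulator parameter in the role of time, and extend it to overlapping windows of one deterministic orbit.

## 2 Problem setup

The parameter $\phi$ is uniform on a compact interval $\Phi$. The simulator is

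$$x_{t+1}=F_\phi(x_t),\qquad y_t=x_t+\sigma\xi_t,$$

where $\sigma>0$ and the $\xi_t$ are independent standard Gaussians. The map $F_\phi:[-1,1]\to[-1,1]$ equals $F_-(\phi,x)$ for $x\le0$ and $F_+(\phi,x)$ for $x\ge0$. Write $\zeta_t(\phi)=F_\phi^t(0)$ for the orbit of the turning point.

**Assumption 1.**

(i) *Expansion.* The branches $F_\pm$ are $C^3$ on $\Phi\times\mathbb R$, agree at $x=0$, and satisfy $\mp\partial_xF_\pm\ge\Lambda>\sqrt2$.

(ii) *Transversality.* There are $m_0$ and $\eta_0>0$ such that, for all $\phi$, all $m\ge m_0$ and all orbits with $x_0\in[\zeta_1-\eta_0,\zeta_1]$,

$$\partial_\phi F_\phi(0)+\sum_{j=0}^{m-1}\frac{\partial_\phi F_\phi(x_j)}{(F_\phi^{j+1})'(x_0)}\ge\eta_0. \tag{1}$$

This is required for either choice of one-sided derivative at $0$.

(iii) *Identifiability.* Distinct parameters give distinct stationary laws of $(x_0,x_1)$.

By (i), the *core* $[\zeta_2,\zeta_1]$ carries a unique absolutely continuous invariant law $\mu_\phi$. We run the simulator in this stationary state and observe $\mathbf y=(y_0,\dots,y_{T-1})$.

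Condition (ii) holds near any parameter at which $0$ is not periodic and the infinite series (1) at $x_0=\zeta_1$ is nonzero, after reversing the direction of $\phi$ if necessary. The *tent family* $F_\phi(x)=1-\phi|x|$ satisfies Assumption 1 on every compact $\Phi\subset(3/2,2)$. Indeed, at $x_0=1$ and for $m\ge2$, the sum (1) is at least $\phi^{-1}+(\phi-1)\phi^{-2}-\phi^{-2}(\phi-1)^{-1}>0$.

**Definition 1.** A *pooled summary* of width $n$, window $K$ and precision $b$ is a statistic

$$S=\sum_{t=0}^{T-K}u_t(y_t,\dots,y_{t+K-1}),\qquad u_t:\mathbb R^K\to\{0,\dots,2^b-1\}^n.$$

The functions $u_t$ are measurable and otherwise arbitrary. They may depend on $t$, on $T$ and on the simulator family. We assume $n,K,b\le T$.

This covers fixed-point implementations of lagged moments, histograms, Fourier coefficients and convolutional networks with global average pooling. Some precision constraint is necessary, since one real number can encode the entire trajectory.

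The E&E posterior is $\hat q_\theta(\phi\mid\mathbf y)\propto e^{\hat f_\theta(\mathbf y)\cdot\hat g_\theta(\phi)/\tau}p(\phi)$. We call the model *pooled* if the encoder $\hat f_\theta$ is any function of a pooled summary. Thus $n$ is the latent dimension at the pooling layer. For every pooled model,

$$\mathbb E\,D_{\rm KL}\big(p(\cdot\mid\mathbf y)\,\|\,\hat q_\theta(\cdot\mid\mathbf y)\big)\ge I(\phi;\mathbf y)-I(\phi;S). \tag{2}$$

We write $I^*(n,T)$ for the supremum of $I(\phi;S)$ over pooled summaries of width $n$ with $K,b\le\log^2T$. Throughout, $T$ is sufficiently large. The positive constants $c,C$ depend only on the family and on $\sigma$, and may change from line to line.

## 3 Proposed approach

### 3.1 Embedding with lagged moments

Fix a small constant $c_0$, the window $K=\lceil c_0\log T\rceil$, and an even order $k\ge6$. The features are all products of $k$ factors, with repetition, from

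$$1,\ \cos y_0,\ \sin y_0,\ \dots,\ \cos y_{K-1},\ \sin y_{K-1}.$$

There are $n_k=\binom{2K+k}{k}$ of them. We round them to multiples of $T^{-10}$ and sum them over all windows.

For a candidate parameter $\psi$, a length $\ell\le K$ and an even $j\le k$, put

$$W=\sum_{t<\ell}\Big[\cos\big(y_t-\zeta_{t+1}(\psi)\big)-\mathbb E_\psi\cos\big(y_t-\zeta_{t+1}(\psi)\big)\Big],\qquad v=\Big(\frac W{2\ell}\Big)^j. \tag{3}$$

The test function $v\in[0,1]$ detects windows that follow the turning-point orbit of $F_\psi$. For every $\psi$, it is a linear combination of the same $n_k$ features.

### 3.2 Decoding with an emulator

A *comparison* at center $\psi$ and scale $\Delta$ compares the time average $\bar v$ of a test function with its emulated mean $\mathbb E_\psi v$. It reports "$\phi>\psi-\Delta$" if $\bar v\ge\mathbb E_\psi v$, and "$\phi<\psi+\Delta$" otherwise.

The decoder passes through the scales $\Delta=2^{-i}|\Phi|$, starting from a small constant $\Delta_0$. A bounded number of extra features provides the initial interval. At scale $\Delta$, the decoder holds an interval of length at most $8\Delta$. It runs a comparison at each point of the $\Delta$-grid in this interval, and intersects the interval with all the reports.

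The result has length at most $3\Delta$, since otherwise it would contain both $\psi-\Delta$ and $\psi+\Delta$ for some grid point $\psi$. The decoder can therefore move to scale $\Delta/2$.

## 4 The information in pooled representations

All statements are made under Assumption 1. Proofs are in Appendix A.

### 4.1 A limit for every pooled summary

**Theorem 1.** *Let $S$ be a pooled summary of width $n$, window $K$ and precision $b$. Put*

$$\mathcal N=C\log T\,\sqrt{(K+\log T)(b+\log T)\,nT}.$$

*Then $I(\phi;S)\le\log\mathcal N$. Moreover, for every conditional density $q(\phi\mid S)$, every estimator $\hat\phi(S)$ and every $r>0$, under the joint law of parameter and data,*

$$\mathbb P\big(q(\phi\mid S)\ge r\mathcal N\big)\le\frac1r+\frac1T,\qquad \mathbb P\big(|\hat\phi-\phi|\le r\big)\le2r\mathcal N+\frac1T.$$

The theorem constrains the summary itself. It therefore applies equally to contrastive methods, neural posterior estimation, synthetic likelihood and approximate Bayesian computation, whenever they see the data only through $S$.

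### 4.2 Attaining the limit

**Theorem 2.** *Let $\log^7T\le n\le T^c$ and put*

$$r=(nT)^{-1/2}\;n^{C/\log(\log T/\log n)}\;\log^4T.$$

*The construction of Section 3 gives a pooled summary of width at most $n$, with $K,b=O(\log T)$, and an estimator such that $\mathbb P_\phi(|\hat\phi-\phi|>r)\le1/\log T$ for every $\phi\in\Phi$.*

**Theorem 3.** *Consider the tent family on a compact $\Phi\subset(3/2,2)$. For every $\varepsilon>0$ there is $\sigma_0>0$ such that, for each $\sigma\le\sigma_0$, all large $T$ and all $\log^7T\le n\le T$,*

$$I^*(n,T)\ge\tfrac12\log(nT)-\varepsilon\log T.$$

Theorems 1 and 2 together give the latent-dimension law.

**Corollary 4.** *For every $\sigma>0$, if $\log^7T\le n\le T^{o(1)}$, then*

$$I^*(n,T)=\tfrac12\log T+\big(\tfrac12+o(1)\big)\log n+O(\log\log T).$$

In a regular one-parameter model, even the full data carry only $\frac12\log T+O(1)$ nats, so the term in $\log n$ is absent.

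### 4.3 Consequences for contrastive inference

**Corollary 5.** *For every $\sigma>0$ there is $\alpha>0$ such that all pooled E&E models with $nKb\le T^\alpha$ satisfy*

$$\mathbb E\,D_{\rm KL}\big(p(\cdot\mid\mathbf y)\,\|\,\hat q_\theta(\cdot\mid\mathbf y)\big)\ge\alpha\log T,\qquad \mathbb E\,\mathrm{TV}\big(p(\cdot\mid\mathbf y),\hat q_\theta(\cdot\mid\mathbf y)\big)\to1.$$

*For the tent family, given $\varepsilon>0$ and sufficiently small $\sigma$, bounded KL error requires $nKb\ge T^{1-\varepsilon}$ for all large $T$.*

By Theorem 1 of Jiang et al. (2024), the excess asymptotic symmetric InfoNCE loss is at least this KL error. Their representability assumption therefore fails, even approximately, for these encoders on these simulators.

### 4.4 Understanding the law

A simpler model shows the mechanism. Observe a Poisson process of rate $T$ on $[0,\phi]$, with $\phi\le1$. Let $S_\phi$ be the sum of a feature over its points, taken in an abelian group with $e^B$ elements.

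Then $S_{\phi+1/T}=S_\phi+D$, where $D$ is independent of $S_\phi$ and vanishes with probability at least $1/e$. Hence

$$H(S_{\phi+1/T})-H(S_\phi)=I(D;S_{\phi+1/T})\ge e^{-1}D_{\rm KL}(S_\phi\,\|\,S_{\phi+1/T}).$$

The left side telescopes to at most $B$. By the Pinsker and Cauchy–Schwarz inequalities, the $T$ consecutive total variation distances sum to $O(\sqrt{BT})$. So the summary distinguishes only that many parameter values.

In a chaotic simulator, newly allowed orbit patterns play the role of the Poisson points. They are not independent additions to the data, and the appendix supplies the two substitutes that we need. Lemma 7 writes a small parameter change as a *positive* mixture of local changes. Lemma 8 shows that, on average over its position, a local change cannot lower the entropy of a pooled summary by much.

## 5 Discussion

For the simulators studied here, the number of parameters is no guide to the width that a pooled encoder needs. The cost comes from choosing the features before seeing the data. The decoder of Section 3.2 reads only $O(\log T)$ time averages, which it selects adaptively. A method that can revisit the trajectory and change its features therefore attains the accuracy of Theorem 2 with $O(\log T)$ averages. Max pooling and recurrent encoders also lie outside Theorem 1.

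Our results concern one-dimensional maps with a scalar parameter, and do not cover smooth flows such as Lorenz 96. They measure available information, and do not bound the number of simulations needed for training. For $n=T^\nu$ at a fixed noise level, our bounds agree to first order as $\nu\to0$, but the exact exponent at fixed $\nu$ remains open.

## Appendix A. Theoretical proofs

### A.1 Mixing of the simulator

Functions on the core are extended by zero. Write $\bigvee\pi$ for the variation of $\pi$, and $\|\pi\|=\bigvee\pi+\|\pi\|_1$. Let $\mathcal L$ be the transfer operator of $F_\phi$, and $\rho$ the density of $\mu_\phi$. We use the standard estimates (Lasota and Yorke, 1973; Keller and Liverani, 1999)

$$\bigvee\mathcal L^2\pi\le\frac2{\Lambda^2}\bigvee\pi+C\|\pi\|_1,\qquad \Big\|\mathcal L^t\pi-\rho\!\int\!\pi\Big\|\le C\gamma^t\|\pi\|, \tag{4}$$

with $\gamma<1$, together with $\|\rho\|\le C$ and $\rho\ge c$ on the core.

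These hold uniformly on $\Phi$. The turning points of $F_\phi^2$ are uniformly separated, which gives the first inequality. In two steps, an interval either grows by the factor $\Lambda^2/2$ or covers the core. This gives mixing, and then the second inequality by spectral stability and compactness. It also gives $\rho\ge c$, because $\|\rho\|\le C$ forces $\rho\ge c$ on some interval of length $c$.

The *roughness* of $x_s$ given a random element $U$ is the expected norm $\|\cdot\|$ of the conditional density of $x_s$. Divide the core into equal cells of width between $\eta/2$ and $\eta$, and let $[x]$ be the cell containing $x$. Write $\kappa(y\mid x)$ for the Gaussian observation density.

**Lemma 6.** *Suppose that $x_s$ has roughness $V$ given $U$, and that the simulator runs from time $s$ with fresh noise. Then, for $t\ge s$:*

*(a) The roughness of $x_t$ given $U$ and any subset of $y_s,\dots,y_{t-1}$ is at most $C+C\gamma^{t-s}V$.*

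*(b) The law of $(U,x_t)$ is within $C\gamma^{t-s}V$ of $\mathrm{Law}(U)\otimes\mu_\phi$ in total variation.*

*(c) Redrawing $x_s$ uniformly in its cell changes the law of $(U,x_s)$ by at most $\eta V$. The roughness of $x_s$ given $(U,[x_s])$ is at most $CV/\eta$.*

*(d) If the law is reweighted by a density $a(x_s,y_s)$ with $\sup_y\|a(\cdot,y)\|\le A$, then the roughness of $x_{s+1}$ given $(U,y_s)$ is at most $CAV$.*

*Proof.* Put $k_y(x)=\kappa(y_0\mid x)\kappa(y_1\mid F_\phi x)$. We have $\int k_y\,dy=1$ and $\int|\partial_xk_y|\,dy\le C$. The product rule therefore gives

$$\int\bigvee(k_y\pi)\,dy\le\bigvee\pi+C\|\pi\|_1.$$

Combine this with the first inequality in (4) and iterate, enlarging $\gamma$ if needed. This proves (a) when all observations are revealed, and revealing fewer can only reduce roughness.

Part (b) is the second inequality in (4). For (c), a density differs from its cell averages by at most $\eta\bigvee\pi$ in $L^1$, and cutting it into cells adds at most $C\|\pi\|_\infty/\eta$ to the variation. Part (d) follows from $\|a\pi\|\le C\|a\|\|\pi\|$. ∎

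We also use continuity of entropy. If $S$ takes at most $e^B$ values and two laws of $(S,U)$ are within total variation $\epsilon\le1/2$, then

$$|H(S\mid U)-H'(S\mid U)|\le\epsilon B+H_2(\epsilon), \tag{5}$$

where $H_2$ is the binary entropy. To see this, write both laws as mixtures with a common component of weight $1-\epsilon$. Revealing the component lowers conditional entropy by at most $H_2(\epsilon)$.

### A.2 A parameter change is a positive mixture of local changes

We extend the stationary process to all integer times.

**Lemma 7.** *Let $\phi,\phi'\in\Phi$, with $\delta=\phi-\phi'>0$ sufficiently small. Put $L=\log(1/\delta)$, and let $1\le T\le\delta^{-1/10}$. There are at most $T+CL$ consecutive times $t$, and functions $a_t=a_t(x_t,y_t)\ge0$ with means $h_t=\mathbb E_\phi a_t$, such that:*

*(i) $\delta\le h_t\le C\delta L$ and $\sup_y\|a_t(\cdot,y)\|\le\delta^{-C}$.*

*(ii) For every function $|v|\le1$ of $(y_0,\dots,y_{T-1})$,*

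$$\Big|\mathbb E_\phi v-\mathbb E_{\phi'}v-\sum_t\mathbb E_\phi[(a_t-h_t)v]\Big|\le\delta^{3/2}.$$

*(iii) Outside an event of probability $\delta^{3/2}$, the condition $x_0>\zeta_1(\phi)-c\delta$ implies $\sum_ta_t\ge1$.*

*Proof.* Let $R=\lceil C_1L\rceil$ and $G=\lceil C_2R\rceil$, with $C_1$ and then $C_2$ large. Put $t_0=-2G$, $t_1=T+2G$ and $N=t_1-t_0$.

Every core contains $[0,\Lambda-1]$. Fix a smooth density $\nu$ supported there. Choose also an interval $Z\subset[0,\Lambda-1]$ of length $c$ that stays at distance $c$ from $\zeta_1(\psi),\dots,\zeta_{m_0}(\psi)$ for all $\psi\in[\phi',\phi]$.

**Step 1: common coordinates.** Given signs $w_{t_0},\dots,w_{t_1-1}$ and $z\in Z$, define

$$x_{t_1}(\psi)=z,\qquad x_t(\psi)=F_{w_t}(\psi,\cdot)^{-1}\big(x_{t+1}(\psi)\big).$$

The inverse branches contract, so $x_t$ and its first two $\psi$-derivatives are bounded. With branches selected by $w$,

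$$\partial_\psi x_t=-\sum_{j=0}^{t_1-t-1}\frac{\partial_\phi F(x_{t+j})}{(F^{j+1})'(x_t)}. \tag{6}$$

Let $g_t(\psi)=\zeta_1(\psi)-x_t(\psi)$. The sequence from time $t$ onward is a true orbit with signs $w$ exactly when $g_s\ge0$ for all $s>t$.

If this holds and $0\le g_t\le c$, the choice of $Z$ forces $t_1-t\ge m_0$. Then (1) and (6) give $g_t'\ge\eta_0$. By downward induction on $t$, if $g_s(\phi')\ge0$ for all $s\ge t$, then each of these gaps stays nonnegative on $[\phi',\phi]$ and satisfies $g_s(\phi)\ge c\delta$. Conversely, $g_t(\phi)\ge C\delta$ always implies $g_t(\phi')\ge0$.

Now consider the pairs $(w,z)$ with $g_s(\phi')\ge0$ for all $s>t$. They give true orbits from time $t$ for both parameters. The order of two such orbits at time $t$ is determined by their signs and endpoints, so it is the same for both parameters. Among these pairs, therefore, $g_t(\phi')<0$ exactly when $x_t(\phi)$ exceeds a threshold $\vartheta_t\in[\zeta_1-C\delta,\zeta_1-c\delta]$, up to a null set.

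Call a visit of $x_t(\phi)$ to $J_t=(\vartheta_t,\zeta_1(\phi)]$ a *hit*, for $t_0<t\le t_1$. Let $A_\psi$ be the set of pairs $(w,z)$ that give true orbits at $\psi$. We have shown that $A_{\phi'}\subset A_\psi$ for $\psi\in[\phi',\phi]$, and that

$$A_{\phi'}=A_\phi\cap\{\text{no hit}\}. \tag{7}$$

**Step 2: first-order expansion.** Let $M_\psi$ be the law of the simulator started from $\nu$ at time $t_0$, restricted to the event $x_{t_1}\in Z$. In the coordinates $(w,z,y)$ its density is $1_{A_\psi}j_\psi$, where

$$j_\psi=\nu(x_{t_0})\prod_{t=t_0}^{t_1-1}\frac{\kappa(y_t\mid x_t)}{|\partial_xF_{w_t}(\psi,x_t)|}.$$

By Lemma 6(a,b), $M_\psi(v)=\mu_\psi(Z)\,\mathbb E_\psi v+O(\delta^3)$.

The $i$-th derivative of $j_\psi$, for $i=1,2$, is bounded by $C(\sum_t(1+|y_t|))^i$ times the same product with $\nu$ replaced by the indicator of its support. Its integral over $A_\psi$ is thus $O(N^i)$. Also, a hit has probability $O(N\delta)$, since every $x_t$ has bounded density. Taylor expansion on $A_{\phi'}$ and (7) give

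$$M_{\phi'}(v)=M_\phi\Big(v\Big[1-1_{\rm hit}-\delta\sum_ts_t\Big]\Big)-\delta\,\widetilde M(v)+O(N^2\delta^2). \tag{8}$$

Here $s_t$ is the logarithmic derivative at $\phi$ of the $t$-th factor of $j_\psi$, so $|s_t|\le C(1+|y_t|)$. The signed measure $\widetilde M$ is $M_\phi$ with initial density $\nu'\,\partial_\psi x_{t_0}$ in place of $\nu$. Taking $v=1$ shows that $\mu_\phi(Z)/\mu_{\phi'}(Z)=1+O(N\delta)$.

**Step 3: localization.** Let $e_t$ indicate a hit at time $t$ followed by none in $(t,t+R]$. The difference $\sum_te_t-1_{\rm hit}$ is nonnegative and at most the number of pairs of hits more than $R$ apart. By (4), each such pair has probability at most $C\delta(\delta+\gamma^R)\le C\delta^2$.

We make three changes in (8):

- Replace $1_{\rm hit}$ by $\sum_te_t$.
- Truncate the series (6) after $R$ terms.
- Set $s_t=0$ when $|y_t|>L$.

Together these cost $O(N^2\delta^2)$. Now put $a_t=e_t+\delta(s_t+CL)$. This is a function of $(x_t,y_t)$ that is piecewise $C^1$ in $x_t$, with at most $C^R$ pieces and derivative at most $C^R$. Hence (i) holds.

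If $x_0>\zeta_1-c\delta$, there is a hit at time $0$. Then $e_t=1$ for some $0\le t\le R$, unless another hit occurs after time $R$. This proves (iii).

**Step 4: removing the ends.** Keep the times $-G\le t<T+G$. For these, Lemma 6 gives $M_\phi(va_t)=\mu_\phi(Z)\,\mathbb E_\phi[va_t]+O(\delta^3)$.

Every other $a_t$, and the initial density of $\widetilde M$, is at least $G$ steps away from the observations. By (4) and Lemma 6, each contributes a constant multiple of $\mathbb E_\phi v$, up to $O(\delta^3)$. Thus, for a number $\lambda$ that does not depend on $v$,

$$\mu_{\phi'}(Z)\,\mathbb E_{\phi'}v=\lambda\,\mathbb E_\phi v-\mu_\phi(Z)\sum_t\mathbb E_\phi[a_tv]+O(N^2\delta^2).$$

Apply this to $v-\mathbb E_\phi v$ and divide by $\mu_{\phi'}(Z)\ge c$. We obtain (ii), with error $O(N^2L\delta^2)\le\delta^{3/2}$. ∎

In particular, the two laws of $(y_0,\dots,y_{T-1})$ satisfy

$$\mathrm{TV}\le C(T+L)L\delta. \tag{9}$$

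### A.3 A limit for every pooled summary

Put $B=n(b+\log T)$. Then $S$ and each of its partial sums take at most $e^B$ values, and $B\le2T^2$. Divide $\Phi$ into equal steps of length $\delta\asymp T^{-20}$.

For one step from $\phi'$ to $\phi$, let $P'$ and $P$ be the laws of the process at the two parameters. Let $Q_t$ be $P$ reweighted by the density $a_t/h_t$ from Lemma 7.

**Lemma 8.** *There are numbers $d_t\ge0$ such that*

$$H_{Q_t}(S)\ge H_P(S)-d_t,\qquad\sum_td_t\le C(K+\log T)B.$$

*Proof.* Let $A=\delta^{-C}$ bound the norms of all the functions $a_t(\cdot,y)/h_t$. Use cells of width about $\eta=\delta^3/A$, and choose $G=O(\log T)$ with $\gamma^G\le\eta^4$. All sequences below are restricted to a sufficiently large finite time range.

Put $t^-=t-G-K$ and $t^+=t+1+G+K$. We split the data into three parts:

- The *outside* $O$ consists of the observations before $t^-$ and from $t^+$ onward.
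- The *boundary* $D$ consists of $[x_{t^-}]$, $[x_{t^+}]$ and the observations in $[t^-,t^-+K)\cup[t^+-K,t^+)$.
- The *inside* $E$ consists of the remaining observations.

No window of length $K$ meets both the outside and the inside. Therefore

$$S=S_{\rm out}(O,D)+S_{\rm in}(D,E). \tag{10}$$

**The law of $(O,D)$ is the same under $P$ and $Q_t$, up to $C\delta^3$.** Let $U$ consist of $[x_{t^-}]$ and the observations before $t-G$. Under $P$, the roughness of $x_{t-G}$ given $U$ is at most $C/\eta$. By Lemma 6(b), reweighting at time $t$ changes the law of $U$ by at most $CA\gamma^G/\eta$.

By Lemma 6(a,d), under either law, $x_{t+1}$ has roughness at most $CA$ given $[x_{t^-}]$ and all earlier observations. So, up to $CA\gamma^G$, the state $x_{t+1+G}$ is a draw from $\mu_\phi$ independent of $U$. The rest of $(O,D)$ is generated from this state with fresh noise.

**$Q_t$ is within $C\delta^3$ of a law $\widetilde Q$ under which $O$ and $E$ are independent given $D$.** At each of the times $t^-$ and $t^+$, redraw the state uniformly in its cell and continue the simulator from the new point. By Lemma 6(a,c), the redraw at $t^+$ changes $Q_t$ by at most $CA\eta$. The redraw at $t^-$ changes $P$ by at most $C\eta$, and hence changes the reweighted and normalized law by at most $CA\eta$. After both redraws, the outside interacts with everything else only through the two cells.

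These two facts, together with (5) and (10), give

$$\begin{aligned}
H_{Q_t}(S)&\ge H_{\widetilde Q}(S\mid D,E)-\delta/2=H_{\widetilde Q}(S_{\rm out}\mid D)-\delta/2\\
&\ge H_P(S_{\rm out}\mid D)-\delta\ge H_P(S\mid D,E)-\delta.
\end{aligned}$$

We may therefore take $d_t=I_P(S;X_t)+\delta$, where $X_t=(D,E)$.

It remains to sum over $t$. Split the times into residue classes modulo $3G+2K+1$. Within a class, the state at the end of each block $X_t$ has roughness at most $C/\eta$ given that block and all earlier ones, by Lemma 6(a,c). The next block begins $G$ steps later. By Lemma 6(b), the blocks can be coupled with independent variables $\widetilde X_t$, with failure probability at most $CT\eta^3$.

Independence gives $\sum_tI(S;\widetilde X_t)\le H(S)\le B$ within each class. Apply (5) and sum over the classes. ∎

**Proof of Theorem 1.** From now on, $P$, $P'$ and $Q_t$ denote the laws of $S$. Put $h=\sum_th_t$ and

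$$\bar P=\frac{P'+\sum_th_tQ_t}{1+h}.$$

Lemma 7(ii) gives $\mathrm{TV}(\bar P,P)\le\delta^{3/2}$. The entropy of a mixture satisfies

$$(1+h)H(\bar P)\ge H(P')+\sum_th_t\big[H(Q_t)+D_{\rm KL}(Q_t\|\bar P)\big].$$

Using (5), Lemma 8 and $h_t\le C\delta\log T$, we obtain

$$\sum_th_tD_{\rm KL}(Q_t\|\bar P)\le H(P)-H(P')+C\delta\log T\,(K+\log T)B. \tag{11}$$

Also $P'-\bar P=\sum_th_t(\bar P-Q_t)$, so Pinsker's inequality gives

$$\mathrm{TV}(P,P')\le\delta^{3/2}+\sum_th_t\sqrt{D_{\rm KL}(Q_t\|\bar P)}. \tag{12}$$

Now sum over the $|\Phi|/\delta$ steps. The entropy differences in (11) telescope to at most $B$, and the weights $h_t$ have total mass at most $CT\log T$. Let $P_0,P_1,\dots$ be the laws of $S$ at the grid points. By (11), (12) and Cauchy–Schwarz,

$$\sum_s\max_iP_i(s)\le1+\sum_i\mathrm{TV}(P_i,P_{i-1})\le C\log T\sqrt{(K+\log T)BT}=:\mathcal N_0.$$

Consider the model in which $\phi$ is uniform and $S$ is generated at the nearest grid point. By (9), its joint law is within $T^{-10}$ of the true one. In this model, every conditional density or subdensity $q$ satisfies $\mathbb E\,q(\phi\mid S)\le\mathcal N_0/|\Phi|$.

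Markov's inequality gives the first probability bound. Taking $q=(2r)^{-1}1\{|\phi-\hat\phi|\le r\}$ gives the second. Taking $q$ to be the posterior and applying Jensen's inequality bounds the mutual information by $\log\mathcal N_0$. This bound transfers to the true model by (5), after enlarging $C$. ∎

### A.4 Attaining the limit

Let $0\le v\le1$ be a function of $\ell\le3\log(1/\delta)$ consecutive observations, where $\delta=\phi-\phi'>0$ is small. Lemma 7 with $T=\ell$ gives

$$\mathbb E_\phi v-\mathbb E_{\phi'}v\ge c\delta\inf_{x\in[\zeta_1-\delta,\zeta_1]}\mathbb E_\phi[v\mid x_0=x]-C\delta\log^2(1/\delta)\,\mathbb E_\phi v-2\delta^{3/2}. \tag{13}$$

If also $\ell\le3\log T$, Lemma 6(a,b) bounds the covariances at lags beyond $C\log T$ by $T^{-10}$. Hence

$$\mathrm{Var}_\phi(\bar v)\le C\,\frac{\log T}{T}\,\mathbb E_\phi v^2+T^{-10}. \tag{14}$$

**Initialization.** Gaussian convolution is injective, so distinct parameters give distinct laws of $(y_0,y_1)$. By (9) and compactness, finitely many events separate all pairs of parameters at distance at least $\Delta_0$, by a fixed margin. By (14), their empirical frequencies locate $\phi$ within $\Delta_0$, except with probability $C\log T/T$.

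**Counting comparisons.** Until its first error, the decoder uses only centers with $|\psi-\phi|\le8\Delta$. For a given $\phi$, there are $O(\log T)$ such comparisons over all scales $\Delta\ge1/T$. A comparison can be wrong only if $|\psi-\phi|\ge\Delta$. It therefore suffices to bound the error probability when $\Delta\le|\psi-\phi|\le8\Delta$.

**Proof of Theorem 2.** Let $k$ be the largest even number with $n_k\le n/2$. Then $k\ge6$. By taking the exponent in $n\le T^c$ small, we can make $k/K$ smaller than any given constant. Since $(2K/k)^k\le n_k\le(3eK/k)^k$,

$$n_k\ge\frac{n}{C\log^2T},\qquad k\le\frac{C\log n}{\log(\log T/\log n)}. \tag{15}$$

At scale $\Delta$, use the test function (3) with $\ell=\lfloor c_0\log(1/\Delta)\rfloor$. Take $j=6$ if $\Delta\ge T^{-1/3}$, and $j=k$ otherwise. Let $\chi$ be any parameter within $8\Delta$ of the center $\psi$.

*Signal.* Suppose $x\in[\zeta_1(\chi)-8\Delta,\zeta_1(\chi)]$. For $c_0$ small and $t<\ell$,

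$$|F_\chi^t(x)-\zeta_{t+1}(\psi)|\le C^{t+1}\Delta\le\sqrt\Delta.$$

We have $\mathbb E[\cos(y_t-\zeta)\mid x_t]=e^{-\sigma^2/2}\cos(x_t-\zeta)$. Also $\int\cos(x'-\zeta)\,d\mu_\psi(x')\le1-c$, because $\mu_\psi$ has bounded density. Thus $\mathbb E_\chi[W\mid x_0=x]\ge c\ell$, and Jensen's inequality gives

$$\mathbb E_\chi[v\mid x_0=x]\ge c^j.$$

*Noise.* By (9), $|\mathbb E_\chi W|\le1$. Given the orbit, $W$ is a sum of independent bounded variables. Its centered conditional mean has the form $Y=\sum_{s<\ell}f_s(x_s)$, with $\int f_s\,d\mu_\chi=0$ and $\|f_s\|\le C$. Moreover,

$$\mathbb E[Y\mid x_t]=\sum_{t\le s<\ell}f_s(x_s)+\sum_{s<t}\frac{\mathcal L^{t-s}(f_s\rho)(x_t)}{\rho(x_t)},\qquad0\le t\le\ell.$$

The last sum is bounded, by (4). This reverse martingale therefore has bounded increments and a bounded final value. The Azuma–Hoeffding inequality shows that $W$ is sub-Gaussian with variance proxy $C\ell$. Hence

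$$\mathbb E_\chi v^2\le(Cj/\ell)^j.$$

*Comparison.* Apply (13) to the pair $\{\phi,\psi\}$. The two negative terms, divided by the positive one, are at most $C\ell^2(Cj/\ell)^{j/2}$ and $C^j\sqrt\Delta$. Both are small when $6\le j\le c\ell$ and $\Delta_0$ is small. So $\mathbb E_\phi v-\mathbb E_\psi v$ has the sign of $\phi-\psi$, and magnitude at least $c^j\Delta$.

The coefficients of $v$ have absolute sum at most $2^k\le T$, so rounding is negligible. By (14) and Chebyshev's inequality, the error probability is at most $T^{-1/4}$ when $\Delta\ge T^{-1/3}$. At finer scales we have $\ell\ge K/4$, and the error probability is at most

$$\frac{C^k\log T}{n_kT\Delta^2}+T^{-5}.$$

Stop at the last scale with $\Delta\ge(C^k/n_kT)^{1/2}\log^2T$. The total error probability is $O(\log^{-2}T)$, and (15) gives the stated radius. ∎

To pass from estimation to information, we use the data processing inequality. If $\mathbb P(|\hat\phi(S)-\phi|>r)\le p$, then

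$$I(\phi;S)\ge(1-p)\log\frac{|\Phi|}{2r}-\log2. \tag{16}$$

**Proof of Theorem 3.** Fix a small $\beta>0$. Each $\zeta_t(\phi)$ with $t\ge1$ is piecewise a polynomial with constant term $1$, so it has finitely many zeros. By continuity, there are $r>0$ and a set of parameters $\phi$ of prior mass at least $1-\beta$ with the following property: whenever $|\chi-\phi|\le r$, successive visits of any $F_\chi$-orbit to $[-r,r]$ are more than $1/\beta$ steps apart. Assume that the true parameter lies in this set, and take $8\Delta_0\le r$.

Let $\beta'=4H_2(3\beta)$. Replacing $n$ by $\min(n,T^{1-2\beta'})$ costs at most $\beta'\log T$ in the claimed bound. Choose a scale $\eta_*\asymp1/n$ such that the grids at all scales between $\eta_*$ and $\Delta_0$ have at most $n/2$ points in total.

To each point $\psi_0$ of the grid at such a scale $\eta$, attach the feature

$$v=1\Big\{\sum_{t<\ell}\big(y_t-\zeta_{t+1}(\psi_0)\big)^2\le\frac{\beta r^2\ell}4\Big\},\qquad\ell=\Big\lfloor\frac{\log(1/\eta)}{\log\psi_0}\Big\rfloor.$$

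For the comparison at $(\psi,\Delta)$, use $\eta=\max(\Delta,\eta_*)$ and the grid point $\psi_0$ nearest to $\psi$. Let $\chi\in\{\phi,\psi\}$.

*Signal.* If $x\ge1-8\Delta$, then $|F_\chi^t(x)-\zeta_{t+1}(\psi_0)|\le C\eta\psi_0^t$. The squares of these errors have bounded sum over $t<\ell$. So $\mathbb E_\chi[v\mid x_0=x]\ge1/2$ when $\sigma$ and $\Delta_0$ are small.

*Noise.* Choose $\sigma_0$ so that $\mathbb P(\sigma^2\sum_{t<\ell}\xi_t^2>\beta r^2\ell/4)\le2^{-\ell}\le2\eta$. Outside this event, $v=1$ implies $\sum_t(x_t-\zeta_{t+1})^2\le\beta r^2\ell$.

The signs of $x_t$ and $\zeta_{t+1}$ can differ only if $|x_t|\le r$ or $|x_t-\zeta_{t+1}|>r$. They therefore differ at most $3\beta\ell$ times. This leaves at most $e^{H_2(3\beta)\ell}$ sign patterns, each of probability at most $C\chi^{-\ell}\le C\eta$. Hence $\mathbb E_\chi v=\mathbb E_\chi v^2\le\eta^{1-\beta'}$.

*Comparison.* By (13), the two means differ by at least $c\Delta$, with the correct sign. By (14), the error probability is at most $C\eta^{1-\beta'}\log T/(T\Delta^2)$, which decreases as $\Delta$ grows.

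Stop at $\Delta\asymp(n^{1-\beta'}T)^{-1/2}\log^2T$, which lies below $\eta_*$. The decoder then fails with probability at most $\beta+o(1)$ under the prior. By (16),

$$I(\phi;S)\ge\tfrac12\log(nT)-\big(\beta+\beta'+o(1)\big)\log T.$$

Taking $\beta$ small proves the theorem. ∎

### A.5 Consequences for contrastive inference

**Proof of Corollary 4.** Theorem 1 gives the upper bound. Theorem 2 and (16) give the lower bound, since $\log T/\log n\to\infty$. ∎

**Proof of Corollary 5.** Apply Theorem 2 with width a sufficiently small power of $T$. For some $\alpha>0$, this gives an estimator $\hat\phi(\mathbf y)$ whose error is at most $r=T^{-1/2-2\alpha}$ with probability at least $1-1/\log T$. By (16), $I(\phi;\mathbf y)\ge(\frac12+2\alpha)\log T-C$.

If $nKb\le T^\alpha$, then $\mathcal N\le CT^{(1+\alpha)/2}\log^2T$. Theorem 1 and (2) now give the KL bound.

For the total variation bound, consider the set

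$$\{\phi:\ |\phi-\hat\phi(\mathbf y)|\le r,\ \ \hat q_\theta(\phi\mid\mathbf y)\le\mathcal N\log T\}.$$

By Theorems 1 and 2, its true posterior mass tends to one in expectation. Its mass under $\hat q_\theta$ is at most $2r\mathcal N\log T$, which tends to zero.

Finally, for the tent family with weak noise, Theorem 3 at $n=T$ gives $I(\phi;\mathbf y)\ge(1-\varepsilon/3)\log T$. If $nKb<T^{1-\varepsilon}$, Theorem 1 gives $I(\phi;S)\le(1-\varepsilon/2+o(1))\log T$. The KL error then diverges, by (2). ∎
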